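\documentclass[aps,pre,preprint,onecolumn,nofootinbib,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\yc}{y_{\rm c}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\title{Phase Transitions in the Least Reliable Hierarchical Voting System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A majority of majorities is less accurate than a direct vote when voters are independent and equally competent. Calculations at competence $\epsilon=1/2$ suggest that an $n$-tier system with $N$ voters is least accurate when all groups have size $N^{1/n}$. We study this minimization for all $\epsilon\in(1/2,1)$. First, we prove that the accuracy of a two-tier system is strictly unimodal in group size, for every $N$ and $\epsilon$. Second, for fixed $n$ and $N\to\infty$, we find a phase transition at $(2\epsilon-1)^2N\sim3(\pi/2)^{n-1}/(\pi-3)$. The top tier of the least accurate system has size of order $N^{1/n}$ below this threshold and $N^{1/(2n-1)}$ at the exact critical point, and it stays bounded at any fixed larger multiple of the threshold. We also determine the sizes when $(2\epsilon-1)^2N\to\infty$, and obtain a necessary and sufficient condition for the equal-size rule. These asymptotic results hold for real-valued sizes, and for integer sizes in electorates with sufficiently dense divisors. Third, for real-valued sizes, we show that the transition is the first of $n-1$, each of which makes one more tier bounded.
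\end{abstract}
\maketitle

\section*{Introduction}

In the setting of Condorcet's jury theorem~\cite{condorcet}, each of $N$ voters independently picks the better of two alternatives with probability $\epsilon>1/2$, and a large electorate is almost certain to decide correctly. Many institutions do not count all votes at once. They take majorities within groups, and then majorities of the group decisions. Every intermediate step discards a margin of victory, so such systems are less reliable than a direct vote~\cite{boland,bpt}.

The size of this loss depends on how the electorate is divided. Boland~\cite{boland} and Berg~\cite{berg} compared many small groups with few large ones, and Kao and Couzin~\cite{kao} observed numerically that two-tier accuracy is lowest near $\sqrt N$ groups. The work closest to ours is that of B\"ottcher and Kernell~\cite{bk}. They state that, for $\epsilon\in(1/2,1)$, accuracy is asymptotically lowest when each of the $n$ tiers has group size $N^{1/n}$. We call this the \emph{equal-size rule}. Their argument minimizes the slope of the reliability function at $\epsilon=1/2$. The same slope underlies McCaul's recent analysis of hierarchical feedback~\cite{mccaul}, in which every additional tier of large groups costs a factor $\sqrt{2/\pi}$. The corresponding efficiency $2/\pi$ is familiar from the median of means~\cite{minsker} and from iterated medians~\cite{labo}.

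A slope, however, ranks two systems only in a neighborhood of $\epsilon=1/2$, and this neighborhood may shrink as $N$ grows. It does not settle the question when $\epsilon-1/2$ is of order $N^{-1/2}$, which is the only range in which the accuracies of direct and hierarchical voting differ by a nonvanishing amount.

In this paper, we minimize the reliability function itself. We begin with an exact result for two tiers. At every competence and electorate size, reliability first falls and then rises with group size. We then let $N\to\infty$ and allow $\epsilon$ to depend on $N$. As in~\cite{bk}, we treat group sizes as real variables, but we also cover integer sizes when $N$ has sufficiently dense divisors. The equal-size rule turns out to describe only the two extremes of competence, where $\epsilon-1/2=o(N^{-1/2})$ or where $1-\epsilon$ decays faster than every power of $N$. Between them lies a sharp transition. With two tiers it occurs at $\epsilon\approx1/2+2.88/\sqrt N$, where the least reliable number of groups drops from order $N^{1/2}$, through order $N^{1/3}$, to order one. Finally, for real sizes, we show that an $n$-tier system passes through $n-1$ such transitions.

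\section*{A model with arbitrary group sizes}

For real $k\ge1$, let
\begin{equation}
M_k(p)=\frac{\int_0^p[t(1-t)]^{(k-1)/2}\,dt}{\int_0^1[t(1-t)]^{(k-1)/2}\,dt}\,.
\label{eq:M}
\end{equation}
If $k$ is an odd integer, $M_k(p)$ is the probability that a majority of $k$ independent voters of competence $p$ is correct. A \emph{hierarchy} with $n\ge2$ tiers is a list of sizes $k_1,\dots,k_n\ge1$, ordered from bottom to top, whose product is $N$. Its reliability is $p_n$, where $p_0=\epsilon\in(1/2,1)$ and $p_i=M_{k_i}(p_{i-1})$. Direct voting has reliability $p_{\rm d}=M_N(\epsilon)$. A \emph{worst real hierarchy} minimizes $p_n$ for given $n$, $N$, and $\epsilon$. For odd $N$, a \emph{worst integer hierarchy} minimizes $p_n$ over integer sizes.

We measure competence on two increasing scales,
\begin{equation}
w_i=-\log[4p_i(1-p_i)]\qquad\text{and}\qquad y_i=[\Phi^{-1}(p_i)]^2,
\end{equation}
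where $\Phi$ is the standard normal distribution function. Our control parameter is
\begin{equation}
x=\left(\frac2\pi\right)^{n-1}\frac{T}{\yc}\,,\qquad\text{where}\quad T=Nw_0\quad\text{and}\quad\yc=\frac3{\pi-3}\approx21.19\,.
\end{equation}
Note that $T\sim(2\epsilon-1)^2N$ as $\epsilon\to1/2$.

An asymptotic formula for integer sizes requires $N$ to have suitable divisors. We call a set of odd integers \emph{rich} if, for every $\delta>0$, there is a $D$ with the following property: whenever a member of the set is a product of $n$ real numbers $\kappa_i\ge D$, it is also a product of $n$ integers $k_i$ with $|\log(k_i/\kappa_i)|<\delta$. The powers of $15$ are an example (see Appendix~\ref{app:large}).

\section*{Influence of group size in two-tier systems}

Our first result involves no limit and no approximation.

\begin{theorem}
\label{thm:unimodal}
Let $N>1$ and $\epsilon\in(1/2,1)$. There is a $k^*\in(1,N)$ such that $M_{N/k}(M_k(\epsilon))$ is strictly decreasing in $k$ on $[1,k^*]$ and strictly increasing on $[k^*,N]$. In particular, if $N$ is odd, the bottom size of a worst integer hierarchy with two tiers is either the largest divisor of $N$ that is at most $k^*$ or the smallest that is at least $k^*$.
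\end{theorem}

We prove Theorem~\ref{thm:unimodal} in Appendix~\ref{app:unimodal}, using the estimates in Appendices~\ref{app:tier} and~\ref{app:h}. For two tiers, it reduces the integer problem to the real one, whatever the divisors of $N$ may be. The next section locates $k^*$ in large electorates.

\section*{Influence of voter competence}

Any sequence of electorates has a subsequence along which $x$ converges in $[0,\infty]$, so the four cases below are exhaustive.

\begin{theorem}
\label{thm:phases}
Fix $n\ge2$, let $N\to\infty$, and let $\epsilon\in(1/2,1)$ depend on $N$. Let $(k_1,\dots,k_n)$ be a worst real hierarchy, or a worst integer hierarchy with $N$ restricted to a rich set.
\begin{enumerate}
\item[(i)] If $x\to x_*\in[0,1)$, then
\[
k_1\sim\dots\sim k_{n-1}\sim\left(\frac N{1-x_*}\right)^{1/n}\quad\text{and}\quad k_n\sim(1-x_*)k_1\,.
\]
\item[(ii)] If $x\to1$, then $k_n\sim L$, where $L$ is the unique positive solution of
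\begin{equation}
\left(\frac{L^n}N\right)^{1/(n-1)}=1-x+\frac CL\,,\qquad C=\frac{2\pi^2-25\pi+60}{10(\pi-3)^2}\approx5.98\,.
\label{eq:L}
\end{equation}
At $x=1$ this gives $k_n\sim(C^{n-1}N)^{1/(2n-1)}$. For real sizes, we also have $k_1\sim\dots\sim k_{n-1}$.
\item[(iii)] If $x\to x_*\in(1,\infty)$, then $k_n$ is bounded.
\item[(iv)] If $x\to\infty$, then, with $\rho=1+(\log T)/(nw_0)$,
\[
k_2\sim\dots\sim k_n\sim(N/\rho)^{1/n}\quad\text{and}\quad k_1\sim\rho k_n\,.
\]
\end{enumerate}
\end{theorem}

Appendix~\ref{app:large} contains the proofs of this theorem and of the two corollaries below.

The transition results from two competing effects. On the $y$ scale, a group of size $k$ performs as if it had between $k+1/2$ and $k+1$ members, and the combined benefit is smallest when sizes are balanced. At the same time, replacing a tally by a single vote retains only a fraction of the signal. This fraction falls from $2/\pi$ for barely competent groups to $1/2$ for very reliable ones. Shrinking the top tier makes its members more reliable, so more is discarded. Both effects are of order $1/k_n$, and they cancel at $x=1$.

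\begin{corollary}
\label{cor:iff}
In the setting of Theorem~\ref{thm:phases}, $k_i\sim N^{1/n}$ holds for all $i$ if and only if $\min\{Nw_0,(\log N)/w_0\}\to0$.
\end{corollary}

The statement in~\cite{bk} therefore needs a restriction on $\epsilon$, and Corollary~\ref{cor:iff} gives the weakest one possible. We can also identify the system that differs most from direct voting when competence is free to vary.

\begin{corollary}
\label{cor:gap}
Fix $n\ge2$ and put $a=(2/\pi)^{n-1}$ and $T^*=\log(1/a)/(1-a)$. Maximize $p_{\rm d}-p_n$ jointly over $\epsilon\in(1/2,1)$ and the sizes, which may be real, or integer with $N$ in a rich set. As $N\to\infty$, the maximum tends to $\Phi(\sqrt{T^*})-\Phi(\sqrt{aT^*})$. The maximizers satisfy $T\to T^*$ and $k_n/k_i\to1-aT^*/\yc$ for $i<n$.
\end{corollary}

For two tiers, the largest loss is about $5.4$ percentage points, and it occurs with about $0.981\sqrt N$ groups. This is consistent with the numerical minimum near $\sqrt N$ reported in~\cite{kao}.

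\section*{Influence of the number of tiers}

Part (iii) of Theorem~\ref{thm:phases} concerns only the top tier. For real sizes, the lower tiers become bounded one after another as $x$ increases.

\begin{theorem}
\label{thm:cascade}
There are finite constants $1=x_1<x_2<x_3<\cdots$, independent of $n$, with the following property. Fix $n\ge2$, let $N\to\infty$, and suppose that $x\to x_*\in(0,\infty)\setminus\{x_1,\dots,x_{n-1}\}$. If exactly $j$ of $x_1,\dots,x_{n-1}$ are smaller than $x_*$, then the top $j$ sizes of a worst real hierarchy are bounded, and each of the others is of exact order $N^{1/(n-j)}$.
\end{theorem}

The proof in Appendix~\ref{app:cascade} gives a variational formula for $x_j$. With three tiers, for example, the orders of $(k_1,k_2,k_3)$ change from $(N^{1/3},N^{1/3},N^{1/3})$ to $(N^{1/2},N^{1/2},1)$ and then to $(N,1,1)$.

\section*{Discussion and conclusion}

The least reliable way to organize a homogeneous electorate depends strongly on its competence. Equal sizes are close to the worst choice at the point where hierarchy costs the most accuracy. They can be off by a power of $N$ when errors are rare. At the first transition, the limiting error probability is $1-\Phi(\sqrt{\yc})\approx2\times10^{-6}$ for every $n$. The transitions are thus most relevant to systems designed for very low failure rates, such as redundant circuits and large ensembles of classifiers.

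Several questions remain. We have not evaluated $x_j$ for $j\ge2$ or determined the behavior at these thresholds. Theorem~\ref{thm:cascade} is proved only for real sizes, and requiring the bounded tiers to be odd integers may change the later transitions. It would also be useful to know how the first threshold responds to correlated votes and abstention.

\appendix

\section{A single tier of voting}
\label{app:tier}

Let $\chi(y)=2\Phi(\sqrt y)-1$ be the distribution function of a squared standard normal variable, so that $\chi'(y)=e^{-y/2}/\sqrt{2\pi y}$. Substituting $s=-\log[4t(1-t)]$ in Eq.~\eqref{eq:M} gives $2p_i-1=G_{k_i}(w_{i-1})$, where $G_k$ is the distribution function with density
\[
g_k(s)\propto e^{-(k+1)s/2}(1-e^{-s})^{-1/2},\qquad s>0\,.
\]
We write $\bar G=1-G$ and drop the index $k$ when it is fixed. Define $Y$, $\theta$, $h$, and $\psi$ by
\[
Y(k,w)=\chi^{-1}(G_k(w))=[k+\theta(k,w)]\,w\,,\qquad h(y)=-\log[1-\chi(y)^2]=\frac y{\psi(y)}\,.
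\]
Then $y_i=Y(k_i,w_{i-1})$ and $w_i=h(y_i)$.

The map $Y$ is the normalizing transformation of Student's distribution with $k+1$ degrees of freedom. In that context, the bounds on $\theta$ below are due to Wallace~\cite{wallace}, and the expansion in (c) is classical~\cite{hill}. We give proofs because we need bounds on a derivative as well.

\begin{lemma}
\label{lem:Y}
Let $k\ge1$ and $w>0$.
\begin{enumerate}
\item[(a)] $k+1/2\le\partial_wY\le k+1$, and $1/2\le\theta\le1$.
\item[(b)] $\theta\to1$ as $w\to\infty$, uniformly in $k$.
\item[(c)] $\theta=\frac12+\frac w{24}+\frac1{8k}+O(k^{-2})$ as $k\to\infty$, uniformly for bounded $kw$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function
\[
\mu(y)=\frac{1-\chi(y)}{\chi'(y)}=\int_0^\infty e^{-r/2}(1+r/y)^{-1/2}\,dr
\]
is increasing and at least $2/(1+1/y)$. Also, $\partial_wY=\mu(Y)g(w)/\bar G(w)$.

(a) For $c=k+1/2$, the ratio of $g(s)$ to the density $c\chi'(cs)$ is proportional to $[(s/2)/\sinh(s/2)]^{1/2}$, which decreases. Hence $G(w)\ge\chi(cw)$ and $\bar G(w)/g(w)\le\mu(cw)/c$. The first inequality gives $Y\ge cw$. The second then gives $\partial_wY\ge c\mu(Y)/\mu(cw)\ge c$. For $c=k+1$, the ratio is proportional to $[s/(1-e^{-s})]^{1/2}$, which increases, and all these inequalities reverse.

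(b) Since $\bar G/g\le2/(k+1)$, we have $\partial_wY\ge(k+1)/(1+1/Y)\ge k+1-4/(3w)$. The claim follows because $\theta$ is the average of $\partial_wY-k$ over $(0,w)$.

(c) Put $c=k+1/2$ and $u=cw$. Uniformly in $s>0$, we have $[(s/2)/\sinh(s/2)]^{1/2}=1-s^2/48+O(s^4)$. For bounded $u$, normalizing the density therefore gives
\[
\chi(Y)=G(w)=\chi(u)+\frac1{48c^2}\int_0^u(3-s^2)\chi'(s)\,ds+O(c^{-4}\sqrt u)\,.
\]
The integral equals $2u(u+3)\chi'(u)$, and $u\chi'(u)$ is of exact order $\sqrt u$. Since $1\le Y/u\le4/3$, the mean value theorem gives first $Y/u=1+O(c^{-2})$ and then $Y/u=1+(u+3)/(24c^2)+O(c^{-4})$. This implies (c).
\end{proof}

\begin{lemma}
\label{lem:lambda}
We have $\partial_kY>0$. The function $\lambda(k,w)=w\,\partial_wY/\partial_kY-k$ takes values in $[1/2,1]$. It is nondecreasing in $w$ and nonincreasing in $k$.
\end{lemma}

\begin{proof}
Let $S$ have density $g$. Differentiating under the integral gives
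\begin{equation}
\chi'(Y)\,\partial_kY=\partial_kG_k(w)=\tfrac12\Cov(S,\mathbf 1_{S>w})>0\,.
\label{eq:cov}
\end{equation}
Put $\phi(s)=s/(1-e^{-s})=s/2+(s/2)\coth(s/2)$. Then $(sg)'=[1-(ks+\phi)/2]g$. Since $sg$ vanishes at $0$ and $\infty$, it follows that $wg(w)=\frac12\Cov(kS+\phi(S),\mathbf 1_{S>w})$. Hence
\[
\lambda=\frac{\Cov(\phi(S),\mathbf 1_{S>w})}{\Cov(S,\mathbf 1_{S>w})}=\frac{\int_0^\infty\phi'(s)H_{k,w}(s)\,ds}{\int_0^\infty H_{k,w}(s)\,ds}\,,
\]
by Hoeffding's covariance identity, where $H_{k,w}(s)=G_k(\min\{s,w\})\,\bar G_k(\max\{s,w\})$. The function $\phi'$ increases from $1/2$ to $1$, which gives the range of $\lambda$.

Multiplying a weight by a nondecreasing function cannot lower the weighted mean of $\phi'$. For $w'>w$, the ratio $H_{k,w'}/H_{k,w}$ is continuous, constant on either side of $[w,w']$, and proportional to $G/\bar G$ on that interval. It is thus nondecreasing. For $k'<k$, the ratio $g_{k'}/g_k$ is increasing. So are its averages $G_{k'}/G_k$ and $\bar G_{k'}/\bar G_k$, and therefore so is $H_{k',w}/H_{k,w}$. Both monotonicity claims follow.
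\end{proof}

\begin{lemma}
\label{lem:eta}
The elasticity $\eta(k,w)=k\,\partial_kY/Y$ lies in $(0,1)$ and is increasing in $k$.
\end{lemma}

\begin{proof}
Fix $k$, let $X$ be the inverse of $Y(k,\cdot)$, and put $J(y)=\partial_kY(k,X(y))$. Let $Q$ have distribution function $\chi$. Equation~\eqref{eq:cov} and the identity $(y\chi')'=(1-y)\chi'/2$ give
\[
2\chi'(y)J(y)=\Cov(X(Q),\mathbf 1_{Q>y})\,,\qquad2\chi'(y)\,y=\Cov(Q,\mathbf 1_{Q>y})\,.
\]
Lemma~\ref{lem:Y}(a) says that $1/(k+1)\le X'\le1/(k+1/2)$. Hence $J(y)/y$ obeys the same bounds, and $0<\eta<1$.

Put $z(y)=J(y)-y/(k+1)\ge0$ and $f(y)=X(y)-y/(k+1)$, so that $f'\ge0$. Differentiating $2\chi'z=\Cov(f(Q),\mathbf 1_{Q>y})$ twice yields
\[
2z'-(1+1/y)z=\mathbb Ef(Q)-f\,,\qquad2(\chi'z')'=-\chi'\,(f'+z/y^2)\le0\,.
\]
The first equation shows that $z'=O(y)$ at infinity, so $\chi'z'\to0$. The second then shows that $z'\ge0$, that is, $J'\ge1/(k+1)$. Since $\partial_k\partial_wY=J'(Y)\,\partial_wY$, we obtain
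\[
\partial_k\log\frac{\partial_wY}Y=J'(Y)-\frac{J(Y)}Y\ge-\frac1{(k+1)(2k+1)}\,.
\]
On the other hand, Lemma~\ref{lem:lambda} gives
\[
\partial_k\log\frac k{k+\lambda}\ge\frac\lambda{k(k+\lambda)}\ge\frac1{k(2k+1)}\,.
\]
Because $\eta=(w\,\partial_wY/Y)\,k/(k+\lambda)$, adding these bounds proves $\partial_k\log\eta>0$.
\end{proof}

\section{The loss between two tiers}
\label{app:h}

The function $h$ arises in P\'olya's approximation of the normal integral~\cite{polya}. To control its shape, we use a theorem of van Zwet~\cite{vanzwet}: if $B$ is a bounded, nonconstant random variable and $\varphi$ is increasing and convex on a compact interval containing its range, then the skewness (standardized third central moment) of $\varphi(B)$ is at least that of $B$.

\begin{lemma}
\label{lem:h}
On $(0,\infty)$, the following statements hold.
\begin{enumerate}
\item[(a)] $yh'(y)$ is positive and increasing, and $\Gamma(y)=\frac1{yh'(y)}-\frac1{h(y)}$ is strictly decreasing.
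\item[(b)] $\psi$ increases strictly from $\pi/2$ to $2$, and $\psi(y)<\pi/2+y/(2\yc)$.
\item[(c)] As $y\to\infty$, $\log[2/\psi(y)]\sim(\log y)/y$. As $y\to0$,
\[
\log\frac{2\psi(y)}\pi=\beta y-\gamma y^2+O(y^3)\,,\qquad\beta=\frac1{\pi\yc}\,,\quad\gamma=\frac{2\pi^2-30\pi+75}{90\pi^2}\,.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The quantity $1-\chi(y)^2$ is the planar Gaussian measure of the complement of a square. In polar coordinates it becomes
\begin{equation}
e^{-h(y)}=\frac4\pi\int_0^1\frac{e^{-y(1+u^2)/2}}{1+u^2}\,du\,.
\label{eq:square}
\end{equation}
Let $U$ have density proportional to the integrand, and put $V=(1+U^2)/2$. Then $h'$, $-h''$, and $h'''$ are the first three cumulants of $V$. In particular, $h'>1/2$ and $h''<0$.

At $y=0$, the first three moments of $V$ are $2/\pi$, $4/(3\pi)$, and $14/(15\pi)$. Thus
\[
h(y)=\frac2\pi y-\frac{2(\pi-3)}{3\pi^2}y^2+\frac{7\pi^2-60\pi+120}{45\pi^3}y^3+O(y^4)\,.
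\]
For large $y$, Eq.~\eqref{eq:square} gives $h(y)=y/2+\frac12\log y+O(1)$. This proves (c) and the limits in (b).

The density of $U$ decreases, so its quantile function $q$ is convex with $q(0)=0$. The map $b\mapsto q(\sqrt b)^2$ has derivative $q(r)q'(r)/r$ at $b=r^2$, and is therefore increasing and convex. By van Zwet's theorem, the skewness of $V$ is at least that of the square of a uniform variable on $[0,1]$, which is $2\sqrt5/7$. Hence $h'''>0$, and so $|h''|\le|h''(0)|=4(\pi-3)/(3\pi^2)<1/50$. It follows that
\[
\frac{h'h'''}{(h'')^2}>\frac12\cdot\frac{2\sqrt5}7\cdot\sqrt{50}=\frac{\sqrt{250}}7>\frac94\,.
\]
This inequality says that $(h')^{-5/4}$ is strictly concave.

Fix $y$ and put $\alpha=-yh''(y)/h'(y)>0$. The tangent line of $(h')^{-5/4}$ at $y$ gives
\[
\left[\frac{h'((1-t)y)}{h'(y)}\right]^{-5/4}<1-\frac54\alpha t\,,\qquad0<t\le1\,.
\]
Taking $t=1$ shows that $\alpha<4/5$, so $(yh')'=(1-\alpha)h'>0$. Integration over $t$ gives
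\[
\frac{h(y)}{yh'(y)}>\int_0^1\left(1-\tfrac54\alpha t\right)^{-4/5}dt\ge(1-\alpha)^{-1/2}.
\]
To check the last inequality, expand both sides in powers of $\alpha$. Both series start with $1$. The ratios of the coefficient of $\alpha^{j+1}$ to that of $\alpha^j$ are $(1+5j/4)/(j+2)$ and $(j+1/2)/(j+1)$, and their difference is $j(j-1)/[4(j+1)(j+2)]\ge0$. Therefore
\[
\Gamma'=\frac{h'}{h^2}\left[1-(1-\alpha)\left(\frac h{yh'}\right)^2\right]<0\,,
\]
which proves (a).

Finally, concavity of $h$ gives $yh'/h<1$ and $\Gamma>0$. Since $\psi'=(yh'/h)\Gamma$, we find $0<\psi'(y)<\Gamma(0+)=\psi'(0)=1/(2\yc)$. This proves (b).
\end{proof}

\section{Unimodality of two-tier reliability}
\label{app:unimodal}

For $0<u\le v$, let $K(u,v)\ge1$ be the size of the tier that raises competence from $u$ to $v$ on the $y$ scale, so that $Y(K,h(u))=v$. It is well defined because $Y(k,h(u))$ increases from $u$ to $\infty$ as $k$ increases from $1$. Implicit differentiation gives
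\begin{equation}
\partial_v\log K=\frac1{v\eta}\,,\qquad\partial_u\log K=-\frac{h'(u)}{h(u)}\left(1+\frac\lambda K\right),
\label{eq:K}
\end{equation}
where $\eta$ and $\lambda$ are evaluated at $(K,h(u))$.

\begin{proof}[Proof of Theorem~\ref{thm:unimodal}]
Fix a target $v>y_0$. For $u\in[y_0,v]$, put $k=K(y_0,u)$ and $l=K(u,v)$. The number of voters needed to reach $v$ through the intermediate level $u$ is $\mathcal N(u)=kl$. By Eq.~\eqref{eq:K},
\[
\frac{(\log\mathcal N)'(u)}{h'(u)}=\frac{1/\eta(k,w_0)-1}{uh'(u)}+\Gamma(u)-\frac{\lambda(l,h(u))}{l\,h(u)}\,.
\]
As $u$ increases, $k$ increases and $l$ decreases. The first term on the right decreases by Lemmas~\ref{lem:eta} and~\ref{lem:h}(a), and the second decreases strictly. In the last fraction, the numerator is nondecreasing by Lemma~\ref{lem:lambda}, and the denominator decreases by Eq.~\eqref{eq:K}. Thus $\log\mathcal N$ is a strictly concave function of $h(u)$.

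Now take bottom sizes $1\le k'<k<k''\le N$, and let $u'<u<u''$ be the corresponding values of $y_1$. Let $v$ be the larger of the values of $y_2$ at $k'$ and $k''$. Then $u''\le v$, $\mathcal N(u')\ge N$, and $\mathcal N(u'')\ge N$. Strict concavity gives $\mathcal N(u)>N$, or $N/k<K(u,v)$. Hence the value of $y_2$ at $k$ is less than $v$.

Reliability is therefore continuous and strictly quasiconvex in $k$. It takes the same value at $k=1$ and $k=N$, so its unique minimum is interior. The theorem follows.
\end{proof}

\section{Worst group sizes in large electorates}
\label{app:large}

We first check that the powers of $15$ are rich. Since $\log3/\log5$ is irrational, there is an $E$ such that the numbers $r\log3+s\log5$ with integers $|r|,|s|\le E$ are $(\delta/n)$-dense in $[0,\log15]$. For $i<n$, approximate $\kappa_i$ accordingly by $k_i=15^{\lfloor\log_{15}\kappa_i\rfloor}3^r5^s$, and set $k_n=N/\prod_{i<n}k_i$. The exponents of $3$ and $5$ in each $k_i$ are within $n(E+1)$ of $\log_{15}\kappa_i$. They are thus positive once $D$ is large.

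In both settings of Theorem~\ref{thm:phases}, real sizes $\kappa_i\to\infty$ with product $N$ can therefore be matched by admissible sizes $k_i\sim\kappa_i$. We also use the stability of the arithmetic--geometric mean inequality:
\begin{equation}
a_i>0,\quad\prod_{i=1}^na_i=1,\quad\sum_{i=1}^na_i\le n+o(1)\quad\Longrightarrow\quad a_i\to1\text{ for all }i\,.
\label{eq:amgm}
\end{equation}

With $\theta_i=\theta(k_i,w_{i-1})$, every hierarchy satisfies
\begin{equation}
\frac{y_n}T=\prod_{i=1}^n\left(1+\frac{\theta_i}{k_i}\right)\prod_{i=1}^{n-1}\frac1{\psi(y_i)}\,.
\label{eq:product}
\end{equation}
The same formula for the first $i$ tiers shows that $y_i\asymp k_1\cdots k_iw_0$, where $\asymp$ denotes equality up to bounded positive factors. Define
\begin{equation}
R(u,v)=\frac{2uK(u,v)}{\pi v}=\frac2\pi\left[\psi(u)-\theta(K,h(u))\,\frac uv\right].
\label{eq:R}
\end{equation}
Then Eq.~\eqref{eq:product} can also be written as
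\begin{equation}
\frac{x\yc}{y_n}=\frac{k_1}{k_1+\theta_1}\prod_{i=1}^{n-1}R(y_i,y_{i+1})\,.
\label{eq:dual}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:phases}]
\emph{An expansion for bounded $x$.} Consider any hierarchies with $x$ bounded and all $k_i\to\infty$. Put $l=k_n$ and $\Delta=\sum_{i<n}1/k_i$. Lemma~\ref{lem:Y}(c) gives $\theta_i\to1/2$, and $y_i=O(1/(k_{n-1}l))=o(\Delta)$ for $i\le n-2$. Applying Eq.~\eqref{eq:product} to the first $n-1$ tiers, we get
\[
y_{n-1}=\frac x{2\beta l}\exp\left[(\tfrac12+o(1))\Delta\right],\qquad w_{n-1}=\frac{x\yc+o(1)}l\,.
\]
Lemmas~\ref{lem:Y}(c) and~\ref{lem:h}(c) now give
\begin{align*}
\log\left(1+\frac{\theta_n}l\right)&=\frac1{2l}+\frac{x\yc+o(1)}{24l^2}\,,\\
\log\frac{2\psi(y_{n-1})}\pi&=\frac x{2l}-\frac{\gamma x^2+o(1)}{4\beta^2l^2}+o(\Delta)\,.
\end{align*}
Consequently,
\begin{equation}
2\log\frac{y_n}{x\yc}=(1+o(1))\Delta+\frac{1-x}l+\frac{x\yc/6+\gamma x^2/\beta^2+o(1)}{2l^2}\,.
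\label{eq:expansion}
\end{equation}
Note that $\yc/6+\gamma/\beta^2=C$.

\emph{All sizes diverge when $x\to x_*\le1$.} By comparison with sizes asymptotic to $N^{1/n}$, a worst hierarchy has $y_n\le(1+o(1))x\yc$. The left side of Eq.~\eqref{eq:dual} is then at least $1-o(1)$. Pass to a subsequence on which $y_i\to u_i\le\yc$ for all $i$ and $y_i/y_{i+1}\to r_i$ for $i<n$. Since $r_i\ge u_i/\yc$, Eq.~\eqref{eq:R} and Lemma~\ref{lem:h}(b) give
\[
\limsup R(y_i,y_{i+1})\le\frac2\pi\left[\psi(u_i)-\frac{r_i}2\right]\le1\,.
\]
The last inequality is strict unless $u_i=r_i=0$. Every factor in Eq.~\eqref{eq:dual} must therefore tend to $1$. This forces $k_1\to\infty$ and $r_i=0$, so all sizes diverge and Eq.~\eqref{eq:expansion} applies.

The minimal reliability is nondecreasing in $\epsilon$. We may thus record, for worst hierarchies, that
\begin{equation}
y_n\to x_*\yc\ \text{ if }x\to x_*\le1\,,\qquad\liminf y_n\ge\yc\ \text{ if }x\ge1\,.
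\label{eq:value}
\end{equation}

\emph{Part (i).} Put $\kappa=[N/(1-x_*)]^{1/n}$, $a_i=\kappa/k_i$ for $i<n$, and $a_n=(1-x_*)\kappa/k_n$. The right side of Eq.~\eqref{eq:expansion} is $(1+o(1))\sum_ia_i/\kappa$. Compare with a hierarchy in which all $a_i\to1$, and apply \eqref{eq:amgm}.

\emph{Part (ii).} The left side of Eq.~\eqref{eq:L} increases from $0$ to $\infty$ and the right side decreases from $\infty$, so $L$ exists and is unique. Put $\kappa=(N/L)^{1/(n-1)}$, so that the equation reads $L/\kappa=1-x+C/L$. Since $x\to1$, it implies $L\to\infty$ and then $L/\kappa\to0$.

Set $A=1/\kappa$ and $B=C/L^2$, so that $(1-x)/L=A-B$. With $a_i=\kappa/k_i$ for $i<n$ and $a_n=L/k_n$, we have $\prod_ia_i=1$ and
\[
\Delta+\frac{1-x}l+\frac C{2l^2}=A\sum_{i=1}^na_i+\frac B2(a_n-1)^2-\frac B2\,.
\]
Comparison with a hierarchy in which all $a_i\to1$ gives, for some $\delta\to0$,
\[
A\Big(\sum_ia_i-n\Big)+\frac B2(a_n-1)^2\le\delta\Big[A\sum_ia_i+B(1+a_n^2)\Big].
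\]
For each $N$, either $(1-\delta)\sum_ia_i\le n$ or $(a_n-1)^2\le2\delta(1+a_n^2)$. Both alternatives force $a_n\to1$.

For real sizes and $n\ge3$, the lower $n-1$ tiers form a worst hierarchy for $N/k_n\to\infty$ voters. Since $T/k_n\to0$, part (i) shows that their sizes are asymptotically equal.

\emph{Part (iii).} Choose a competitor whose top size $l$ stays within a factor $2$ of a large constant and whose other sizes diverge. It has $y_{n-1}\sim x/(2\beta l)$. Lemmas~\ref{lem:Y}(c) and~\ref{lem:h}(c) give
\[
2\log\frac{y_n}{x\yc}=\frac{1-x_*}l+O(l^{-2})+o(1)\,.
\]
Hence a worst hierarchy has $\limsup y_n/(x\yc)<1$. If its top size diverged along a subsequence, we would have $y_i\to0$ for all $i<n$. Equation~\eqref{eq:product} would then give $\liminf y_n/(x\yc)\ge1$ along that subsequence, a contradiction.

\emph{Part (iv).} By Eq.~\eqref{eq:product}, $2^{n-1}y_n/T$ is the product of the factors $1+\theta_i/k_i$ and $2/\psi(y_i)$, each of which exceeds $1$. It tends to $1$ if and only if all $k_i\to\infty$ and $y_1\to\infty$.

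For such hierarchies, $y_1\sim k_1w_0$, and $\theta_i\to1$ for $i\ge2$ by Lemma~\ref{lem:Y}(b). For $i\ge2$ we also have $(\log y_i)/y_i=o((\log y_1)/y_1)$. Lemma~\ref{lem:h}(c) thus gives
\begin{equation}
\log\frac{2^{n-1}y_n}T\sim F(k_1)+\sum_{i=2}^n\frac1{k_i}\,,\qquad F(k)=\frac1k+\frac{\log(kw_0)}{kw_0}\,.
\label{eq:strong}
\end{equation}
Here we replaced $\theta_1/k_1$ by $1/k_1$. This is valid on subsequences with $w_0\to\infty$ because $\theta_1\to1$. On subsequences with bounded $w_0$, both quantities are negligible compared with the second term of $F$.

Put $Z=\rho w_0=w_0+(\log T)/n$ and $\kappa=(N/\rho)^{1/n}=(T/Z)^{1/n}$. Both diverge. If $k\asymp\rho\kappa$, then $\log(kw_0)=(\log T)/n+O(\log Z)$, and so $F(k)\sim\rho/k$. Sizes asymptotic to $(\rho\kappa,\kappa,\dots,\kappa)$ therefore give the value $(n+o(1))/\kappa$ in Eq.~\eqref{eq:strong}.

A worst hierarchy has a value no larger than this, so Eq.~\eqref{eq:strong} applies to it too. For large $N$ we obtain $k_i\ge\kappa/(2n)$ for $i\ge2$. Since $F$ decreases where $kw_0>e$, we also obtain $k_1\ge\rho\kappa/(2n)$. The product of the sizes is $\rho\kappa^n$, so $k_1\asymp\rho\kappa$ and $F(k_1)\sim\rho/k_1$. Now apply \eqref{eq:amgm} to $a_1=\rho\kappa/k_1$ and $a_i=\kappa/k_i$ for $i\ge2$.
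\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
It suffices to consider subsequences with $x\to x_*\in[0,\infty]$. If $x_*=0$, both conditions hold. If $0<x_*<\infty$, both fail, since parts (i)--(iii) give $\lim k_n/N^{1/n}<1$, while $T$ has a positive limit and $w_0\to0$. If $x_*=\infty$, part (iv) shows that the sizes are asymptotically equal exactly when $(\log T)/w_0\to0$. This is equivalent to $(\log N)/w_0\to0$, because either condition forces $w_0\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
A maximizer uses a worst hierarchy, and direct voting has $Y(N,w_0)\sim T$. By Eq.~\eqref{eq:value}, the gap is $\Phi(\sqrt T)-\Phi(\sqrt{aT})+o(1)$ when $x\le1$. When $x\ge1$, it is at most $1-\Phi(\sqrt{\yc})+o(1)$, which is eventually below $10^{-5}$. Differentiation shows that $\Phi(\sqrt T)-\Phi(\sqrt{aT})$ has a unique maximum at $T^*$. Its value exceeds $0.05$, as one sees at $T=1$, and $aT^*<1<\yc$. Hence $T\to T^*$, and part (i) gives the sizes.
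\end{proof}

\section{Successive transitions}
\label{app:cascade}

Set $R(0,v)=1$ for $v\ge0$. By Eq.~\eqref{eq:R}, $R$ is continuous on $\{0\le u\le v\}$ except at the origin, where it is upper semicontinuous. Equation~\eqref{eq:K} and Lemma~\ref{lem:lambda} show that
\begin{equation}
\partial_u\log R(u,v)\ \text{ is strictly increasing in }v\quad\text{for }u>0\,.
\label{eq:twist}
\end{equation}
Thus, for $0<v<v'$, the ratio $R(u,v')/R(u,v)$ increases strictly from $1$ as $u$ runs over $[0,v]$.

A \emph{chain from $v>0$} is a sequence $v=u_0\ge u_1\ge\dots\ge0$ that is eventually zero. Its \emph{length} is the number of indices $i\ge1$ with $u_i>0$. Its \emph{weight} is $\omega(u)=\prod_{i\ge1}R(u_i,u_{i-1})$. Let $W_m(v)$ be the largest weight of a chain from $v$ of length at most $m$. The maximum exists by upper semicontinuity, and we call the maximizers \emph{$m$-optimal}.

The positive entries of an optimal chain decrease strictly, since deleting a repetition removes a factor $R(u,u)=2/\pi<1$. By varying only $u_0$ in an optimal chain, we see that $W_m$ is nondecreasing and left-continuous.

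The next lemma adapts the noncrossing argument for ground states of the Frenkel--Kontorova model~\cite{aubry}.

\begin{lemma}
\label{lem:cross}
If $u$ and $u'$ are $m$-optimal chains from $v$ and $v'>v$, then $u_i'>u_i$ whenever $u_i>0$.
\end{lemma}

\begin{proof}
Let $i$ be the first index at which this fails. Then $u'_{i-1}>u_{i-1}>u_i\ge u_i'$. Exchanging all entries from index $i$ onward gives two chains of length at most $m$. It multiplies the product of the two weights by
\[
\frac{R(u_i,u'_{i-1})}{R(u_i,u_{i-1})}\bigg/\frac{R(u_i',u'_{i-1})}{R(u_i',u_{i-1})}\,.
\]
If $u_i'<u_i$, this factor exceeds $1$, contrary to optimality. If $u_i'=u_i$, both new chains are optimal. Then $u_i$ is an interior maximizer of $t\mapsto R(u_{i+1},t)R(t,s)$ for both $s=u_{i-1}$ and $s=u'_{i-1}$. The two first-order conditions contradict \eqref{eq:twist}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cascade}]
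\emph{The thresholds.} For $j\ge1$, define
\[
v_j=\inf\{v:W_j(v)>W_{j-1}(v)\}\,,\qquad x_j=v_jW_j(v_j)/\yc\,.
\]
We have $R<4/\pi$, and $R(u,v)\to4/\pi$ when $u\to\infty$ and $u/v\to0$. Hence $W_j(v)\to(4/\pi)^j$ as $v\to\infty$, and $v_j$ is finite. By Lemma~\ref{lem:h}(b), $R(u,v)<1$ for $0<u\le v\le\yc$, so $v_j\ge\yc$. For fixed $v$ and $u\to0$, Lemmas~\ref{lem:Y}(c) and~\ref{lem:h}(c) give
\[
R(u,v)=1+\frac u\pi\left(\frac1{\yc}-\frac1v\right)+o(u)\,.
\]
Thus $v_1=\yc$ and $x_1=1$.

By Lemma~\ref{lem:cross}, if one $j$-optimal chain from $v$ has length $j$, then so does every $j$-optimal chain from any $v'>v$, and $W_j(v')>W_{j-1}(v')$. It follows that $j$-optimal chains have length $j$ when $v>v_j$, and smaller length when $v<v_j$.

We claim that $v_{j+1}>v_j$. For $v>v_{j+1}$, the tail $(u_1,u_2,\dots)$ of a $(j+1)$-optimal chain is $j$-optimal and has length $j$. Hence $v_j\le u_1<v$, which gives $v_j\le v_{j+1}$. If equality held, then $R(u_1,v)\to2/\pi$ as $v\downarrow v_j$. We would obtain $W_{j+1}(v)=R(u_1,v)W_j(u_1)<W_j(v)$, which is impossible. This proves the claim. Consequently $W_m(v_j)=W_j(v_j)$ for $m\ge j$. Since $vW_m(v)$ is strictly increasing in $v$, the $x_j$ are strictly increasing.

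Now suppose that $v\notin\{v_1,\dots,v_m\}$ and that exactly $j$ of these numbers lie below $v$. Applying the statement about lengths for $m,m-1,\dots,j$ in turn shows that every $m$-optimal chain from $v$ has length $j$. If $j<m$, its last positive entry satisfies $u_j\le\yc$, since otherwise appending an entry would increase the weight. The same is true for chains from a slightly larger starting value, so Lemma~\ref{lem:cross} improves this to
\begin{equation}
u_j<\yc\qquad\text{if }j<m\,.
\label{eq:last}
\end{equation}

\emph{Limits of worst hierarchies.} Let $m=n-1$. From any subsequence, extract a further one on which $y_{n-i}\to u_i$ for $0\le i\le m$. These limits form a chain $u$ from some $v>0$, because $y_n\asymp T$. Equation~\eqref{eq:dual} and upper semicontinuity give
\begin{equation}
x_*\yc\le v\,\omega(u)\le vW_m(v)\,.
\label{eq:limit}
\end{equation}

For the reverse inequality, take $v'<v$ and a chain $u'$ of length $m$ from $v'$. Since $y_0\to0$, the sizes
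\[
K(y_0,u'_m),\ K(u'_m,u'_{m-1}),\ \dots,\ K(u'_1,u'_0)
\]
define, for large $N$, a hierarchy with final level $v'$ whose bottom size diverges. By Eq.~\eqref{eq:dual}, its number of voters $N'$ satisfies $(2/\pi)^mN'w_0\to v'\omega(u')$. If $N'\ge N$, reducing its sizes would give a hierarchy on $N$ voters with final level at most $v'<y_n$. Thus $N'<N$ for large $N$, and $v'\omega(u')\le x_*\yc$.

A shorter chain can be extended to length $m$ with an arbitrarily small change of weight, so $v'W_m(v')\le x_*\yc$. Letting $v'\uparrow v$ shows that both inequalities in \eqref{eq:limit} are equalities.

Hence $u$ is $m$-optimal, and $v$ has the same position among $v_1,\dots,v_m$ as $x_*$ has among $x_1,\dots,x_m$. The chain $u$ therefore has length $j$. The top $j$ sizes converge to the finite limits $K(u_i,u_{i-1})$, $1\le i\le j$.

If $j=n-1$, it follows that $k_1\asymp N$. Otherwise, the lower $n-j$ tiers form a worst real hierarchy for an electorate of order $N$. Its final level tends to $u_j$, which is less than $\yc$ by \eqref{eq:last}. By Eq.~\eqref{eq:value}, its own parameter $x$ tends to $u_j/\yc<1$. Theorem~\ref{thm:phases}(i) then shows that all its sizes are of exact order $N^{1/(n-j)}$. As the initial subsequence was arbitrary, the proof is complete.
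\end{proof}

\end{document}
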